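# ZLP-Fisher flows on the sphere are determined by their densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glüsenkamp's "zoom-linear-project" (ZLP) flows compose rotations, Fisher zooms and projected linear maps of the sphere $S^{D-1}$. We ask how much of such a composition can be recovered from the density that it generates from the uniform distribution. The answer is everything except a rotation of the base. Once trivial zooms are dropped, adjacent linear maps merged and rotations collected, the density determines the number of layers, their order and all their parameters. This holds for every $D\ge2$ and every depth, without genericity assumptions. We also prove that the Fisher information is positive definite at every such normal form. On the 2-sphere, the flows with $N$ nontrivial zooms therefore form a regular statistical model with exactly $8N+5$ parameters. This rigidity coexists with universality: ZLP flows approximate every diffeomorphism isotopic to the identity.

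## 1 Introduction

A normalizing flow is fitted through its density, which retains only the Jacobian determinant of the inverse map. Composing a flow with a measure-preserving map of the base leaves the density unchanged [9]. The layers of an expressive flow are therefore usually given no individual meaning. In directional statistics, by contrast, one estimates and reports the mean direction, concentration and shape of a Fisher-Bingham (FB) distribution.

The ZLP family [8] lies between these two settings. Its short members imitate the FB distributions, and its long members are used as general density estimators. It is observed in [8] that exchanging the two building blocks changes the resulting family. This suggests a general question. *Can two different ZLP compositions, possibly of different lengths, have the same density?*

In the following, we show that this happens only for the obvious reasons collected in Section 2. We also prove the infinitesimal version of this statement, which is what likelihood inference requires. The mechanism is that each zoom inserts an exponential inside the previous ones. The nesting survives in the density and can be undone with differential algebra. Section 3 states the results, and Section 4 applies them to the named flows of [8].

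## 2 The ZLP-Fisher Family and Its Normal Form

Let $D\ge2$, $\mathbb S=S^{D-1}$ and $m=D-2$. Densities are taken with respect to the uniform probability measure, which is also the base distribution.

The *linear-project* map of a matrix with $\det A>0$ is $L_A(x)=Ax/|Ax|$. Its Jacobian is $\det A\,|Ax|^{-D}$. Rotations are a special case.

For $k=\kappa e$ with $|e|=1$, use polar coordinates $\cos\theta\,e+\sin\theta\,n$, where $n\perp e$ is a unit vector. We call the curves of constant $n$ *meridians*. The *Fisher zoom* $Z_k$ is the map whose inverse sends $(\theta,n)$ to $(\phi,n)$, where

$$\int_0^\phi\sin^m r\,dr=c_\kappa\int_0^\theta e^{\kappa\cos r}\sin^m r\,dr \tag{1}$$

and $c_\kappa$ is chosen so that $\pi\mapsto\pi$. This is the map of [8, Theorem 3.2] with a rotated axis. It generates the von Mises-Fisher (vMF) density $c_\kappa e^{\langle k,x\rangle}$. The pairs $(\kappa,e)$ and $(-\kappa,-e)$ give the same map.

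Taking $(D-1)$-th roots in (1) shows that the zoom is real-analytic at the poles too. The differential of $Z_k^{-1}$ at $\pm e$ is the scalar $(c_\kappa e^{\pm\kappa})^{1/(D-1)}$.

A *ZLP flow* is any finite composition of these maps. There are some obvious relations:

$$Z_0=\mathrm{id},\qquad L_{cA}=L_A\ \ (c>0),\qquad L_AL_B=L_{AB},\qquad RZ_k=Z_{Rk}R\ \ (R\in SO(D)).$$

Together with the polar decomposition, they bring every ZLP flow into the *normal form* $\Phi_\beta\circ R$, where $R\in SO(D)$ and

$$\Phi_\beta=L_{P_0}\circ Z_{k_1}\circ L_{P_1}\circ\dots\circ Z_{k_N}\circ L_{P_N}. \tag{2}$$

Here every $k_j$ is nonzero, and every $P_j$ is symmetric positive definite with determinant 1. The value $P_j=I$ is allowed. We call $N\ge0$ the *depth* and write $\mathcal B_N$ for the manifold of parameters $\beta=(P_0,k_1,\dots,k_N,P_N)$. Its dimension is

$$\dim\mathcal B_N=ND+(N+1)\left(\tfrac{D(D+1)}2-1\right).$$

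The rotation $R$ does not affect the density, which we denote by $p_\beta$.

## 3 Recovering a Flow from Its Density

### 3.1 "Unique factorization": depth, order and parameters

**Theorem 3.1 (Identifiability at all depths).** *Let $D\ge2$, $\beta\in\mathcal B_N$ and $\tilde\beta\in\mathcal B_{\tilde N}$. If $p_\beta=p_{\tilde\beta}$, then $N=\tilde N$ and $\beta=\tilde\beta$.*

The proof is in Appendix C. The theorem covers coaxial zooms, repeated layers and rationally related concentrations. Since the densities are analytic, it suffices that they be proportional on some open patch.

In particular, the normal form of a ZLP flow is unique, so the relations of Section 2 are the only ones. The only ZLP flows that preserve the uniform distribution are the rotations.

### 3.2 "No flat directions": the Fisher information

An injective parametrization can still have a degenerate differential. For ZLP flows this does not happen.

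**Theorem 3.2 (Regularity).** *For every $D\ge2$, $N\ge0$ and $\beta\in\mathcal B_N$, the Fisher information $\mathcal I(\beta)$ of the model $\{p_\beta:\beta\in\mathcal B_N\}$ is positive definite.*

The proof is in Appendix D.

**Corollary 3.3 (Inference on the layers).** *Fix $N$ and a compact set $\mathcal C\subset\mathcal B_N$. There is a constant $C$ with $|\beta-\tilde\beta|\le C\|p_\beta-p_{\tilde\beta}\|_{L^1}$ on $\mathcal C$. If $\beta$ is interior to $\mathcal C$, the maximum likelihood estimator over $\mathcal C$ from $M$ independent samples satisfies $\sqrt M(\hat\beta-\beta)\Rightarrow\mathcal N(0,\mathcal I(\beta)^{-1})$ in any chart around $\beta$.*

Indeed, $\beta\mapsto p_\beta$ is an injective immersion into $L^1$, so it is bi-Lipschitz on compact sets. The second claim follows from the standard limit theorems [14, Theorems 5.7 and 5.39], because $\log p_\beta(x)$ is jointly smooth.

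### 3.3 "Rigid but universal": approximation

These results would be less surprising for a small family of maps.

**Proposition 3.4 (Universality).** *For $D\ge2$, ZLP flows are $C^\infty$-dense in the group of diffeomorphisms of $\mathbb S$ that are smoothly isotopic to the identity. Their densities are $C^\infty$-dense in the smooth positive probability densities.*

The proof is in Appendix E. For $D\ge3$, ZLP flows thus approximate an infinite-dimensional group of measure-preserving maps, while containing none of them except the rotations.

## 4 Consequences for the Named Flows

Theorems 3.1 and 3.2 turn a count of normal-form parameters into the exact dimension of a family of densities. Table 1 does this for the dictionary of [8] on $S^2$, with the choice $S_c=\mathrm{diag}(u,1/u,1)$ suggested there.

| Type | Normal form | Dimension | Classical family |
|---|---|---|---|
| vMF | $Z_k$ | 3 | 3 |
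| Bingham-like | $L_P$ | 5 | 5 |
| $\mathrm{FB}_4$-like, equal transverse scales | $Z_kL_P$, $P$ axially symmetric about $k$ | 4 | 4 |
| Kent-like | $L_PZ_k$, $Pk=k$ | 5 | 5 |
| $\mathrm{FB}_6$-like | $L_{P_0}Z_kL_{P_1}$, $P_0k=k$, common eigenbasis through $k$ | 7 | 6 |
| $\mathrm{FB}_8$-like | $L_{P_0}Z_kL_{P_1}$, $P_0k=k$ | 10 | 8 |
| generic, $N$ blocks | (2) with $P_0=I$ | $8N$ | – |

*Table 1: Dimensions of the ZLP density families on $S^2$ and of their classical counterparts.*

The extra parameters of the $\mathrm{FB}_6$-like and $\mathrm{FB}_8$-like flows are therefore not redundant. The analogy with the FB family also never becomes an identity beyond the vMF case.

**Corollary 4.1 (Exact FB members).** *For $D\ge2$, a Fisher-Bingham density is the density of a ZLP flow if and only if it is vMF or uniform.*

The proof is in Appendix C.

Theorem 3.1 depends on the precise choice of building blocks. For $D=3$, equation (1) gives

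$$\tan^2\frac\phi2=\frac{e^\kappa-e^{\kappa\cos\theta}}{e^{\kappa\cos\theta}-e^{-\kappa}}.$$

Replacing $\kappa$ by $-\kappa$ multiplies the right side by $e^{-2\kappa}$. Hence

$$Z_k=Z_{-k}\circ M_k,$$

where $M_k$ is the conformal dilation $\tan(\theta/2)\mapsto e^{-\kappa}\tan(\theta/2)$. Admitting conformal layers therefore destroys uniqueness on $S^2$. So does admitting inverse zooms, since $(Z_{-k}^{-1}Z_k)^2=Z_{-2k}^{-1}Z_{2k}$.

## 5 Related Work

Several results recover a generative *map* from its distribution, up to stated symmetries. They cover conformal maps [3], triangular and optimal transport maps [16], and injective piecewise affine maps of Gaussian mixtures [10]. The last class is universal. Recent work treats analytic maps of Laplace-like sources [11]. These results do not recover the depth or the individual layers.

A second line of work recovers the *layers* of a network from its input-output function. Fefferman [6] did this for generic tanh networks, and Vlačić and Bölcskei [15] removed the genericity assumption. Dahlgren, Marchetti and Kohn [5] treat generic polynomial residual networks. In our setting the function is not observed, only its Jacobian determinant.

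The closest precedent we know for Theorem 3.2 is Fukumizu's theorem [7] that irreducible sigmoid networks with one hidden layer have positive definite Fisher information. We know of no earlier result that recovers the depth and all layers of a universal flow architecture from its density at every parameter value.

Panazzolo [12] studies normal forms for words in Möbius maps and the exponential, again at the level of maps. Our use of differential forms annihilated by derivations is the method of Ax [2] and Rosenlicht [13]. Proposition 3.4 uses a standard Lie bracket argument, of the kind that Agrachev and Sarychev [1] applied on $S^2$, and we claim no novelty for that method.

## 6 Summary and Discussion

We showed that a ZLP density determines its flow layer by layer, up to a base rotation, and that every fixed depth gives a regular model. For a conditional flow, the conditional density likewise determines the normal form of the network output.

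There are two limits to this conclusion. First, the constant in Corollary 3.3 depends on the depth and on the compact set. For $D\ge3$, Proposition 3.4 shows that no bound uniform in the depth can control the map by its density, a tension also noted in [11]. Second, we give no algorithm for the reconstruction. Quantitative bounds on $\mathcal I(\beta)$ and the identifiability of finite mixtures of ZLP densities remain open.

## Appendix A: Preliminaries

### A.1 The density

Starting from $x_0=x$, put

$$\rho_j=|P_j^{-1}x_j|,\qquad y_{j+1}=P_j^{-1}x_j/\rho_j,\qquad x_j=Z_{k_j}^{-1}(y_j).$$

Write $k_j=\kappa_je_j$. Let $(\theta_j,n_j)$ and $(\phi_j,n_j)$ be the polar coordinates of $y_j$ and $x_j$ about $e_j$. Set

$$t_j=\cos\theta_j,\quad u_j=\kappa_jt_j,\quad E_j=e^{u_j},\quad \zeta_j=e^{i\phi_j},\quad \tau_j=\tan\phi_j.$$

Then

$$p_\beta=\prod_{j=1}^Nc_{\kappa_j}E_j\ \prod_{j=0}^N\rho_j^{-D}. \tag{3}$$

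Also $u_{j+1}=v_{P_j,k_{j+1}}(x_j)$, where $v_{P,k}(x)=\langle k,P^{-1}x\rangle/|P^{-1}x|$ is an odd function.

**Lemma A.1.** *If $v_{\tilde P,\tilde k}=q\,v_{P,k}+c$ with constants $q\neq0$ and $c$, then $\tilde P=P$ and $\tilde k=qk$. Moreover, $(P,k)\mapsto v_{P,k}$ has injective differential.*

*Proof.* Oddness gives $c=0$. The linear numerators have the same zeros, so they are proportional. Hence the denominators are proportional, and the determinant condition gives $\tilde P=P$. Then $\tilde k=qk$.

Now write $v=\ell/\rho$, and suppose that a variation of the parameters has $\dot v=0$. Then $\dot\ell=\ell\dot\rho/\rho$ vanishes on $\ker\ell$, so $\dot\rho/\rho$ is constant. The variation of $P^{-2}$ is thus a multiple of $P^{-2}$, and it vanishes because the determinant is fixed. So $\dot P=0$ and $\dot k=0$. ∎

### A.2 Differential fields

Fix $x^*\in\mathbb S$ at which no $y_j$ equals $\pm e_j$, for all flows under consideration. Let $\mathcal M$ be an algebraic closure of the fraction field of the complex-valued analytic germs at $x^*$. A bar denotes algebraic closure inside $\mathcal M$.

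Use $D-1$ of the Cartesian coordinates as a chart. Their partial derivatives extend to $\mathcal M$, and their common constants are $\mathbb C$. The symbol $\partial$ stands for any of them, and equations containing $\partial$ are meant for all of them. A *d-field* is an algebraically closed subfield of $\mathcal M$ that contains $\mathbb C$ and is stable under $\partial$. The basic example is $K_0=\overline{\mathbb C(x)}$.

We write $\delta$ for the Kähler differential in $\Omega_{F'/F}$. If $F$ is algebraically closed, then $\delta g=0$ exactly when $g\in F$. We use the following result [13, Proposition 4].

**(R)** *Let $\mathbb C\subset F\subset F'$ with $F$ algebraically closed. Suppose $\sum c_i\,\delta h_i/h_i+\delta g=0$ in $\Omega_{F'/F}$, with $c_i\in\mathbb C$. Then $g\in F$. If the $c_i$ are linearly independent over $\mathbb Q$, then all $h_i\in F$.*

The first assertion reduces to the independent case by choosing a basis of the group generated by the $c_i$. Since the $\partial$ span the $\mathbb C$-derivations of $K_0$, (R) implies

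$$g,\ e^g\in K_0\quad\Longrightarrow\quad g\in\mathbb C. \tag{4}$$

A *step* is an extension of d-fields $F\subset F'=\overline{F(\xi)}$ such that $\xi\notin F$ and $\omega(\xi)\,\partial\xi\in F$, where

$$\omega(\xi)=\lambda/\xi+\Pi'(\xi),\qquad \lambda\in\mathbb C\setminus\{0\},\quad \Pi\in\mathbb C[\xi,\xi^{-1}].$$

Its *vertical derivation* is $V=\omega(\xi)^{-1}d/d\xi$, which has kernel $F$.

**Lemma A.2.** *In a step the following hold.*

*(a) $V$ commutes with $\partial$.*

*(b) If $g\in F'$ and $\partial g\in F$, then $g\in F$.*

*(c) If $g,e^g\in F'$, then $g+c\,\Pi(\xi)\in F$ for some $c\in\mathbb C$.*

*(d) Suppose $\xi=e^u$ with $u\in F$, and $\omega=1/\xi$. If $\tilde u\in F$ and $e^{\tilde u}\in F'\setminus F$, then $e^{s\tilde u-ru}\in F$ for some nonzero integers $r,s$.*

*Proof.* (a) The derivation $[V,\partial]$ vanishes on $F$. It also vanishes on $\xi$, because $V\partial\xi$ and $\partial V\xi$ both equal $-\omega'\partial\xi/\omega^2$.

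(b) By (a), $Vg$ is a constant $c$. So $\delta g=c\lambda\,\delta\xi/\xi+c\,\delta\Pi$, and (R) forces $c=0$.

(c) Put $h=e^g$. By (a), $Vh/h-Vg$ is a constant $c$. So $\delta h/h-c\lambda\,\delta\xi/\xi-\delta(g+c\Pi)=0$, and (R) applies.

(d) With $h=e^{\tilde u}$, the same argument gives $\delta h/h=q\,\delta\xi/\xi$ for a constant $q\ne0$. By (R), $q=r/s$ is rational. Then $V(h^s\xi^{-r})=0$. ∎

## Appendix B: The Tower of a Flow

Define the d-fields

$$H_j=\overline{K_{j-1}(E_j)},\qquad K_j=\overline{H_j(\zeta_j)}.$$

The field $K_{j-1}$ contains $y_j,n_j,e^{i\theta_j},u_j$, and $K_j$ contains $x_j,\rho_j$. Let $\Gamma_j$ be the common value of the two sides of (1) in layer $j$, so that

$$\partial\Gamma_j=\sin^m\phi_j\,\partial\phi_j=c_{\kappa_j}E_j\sin^m\theta_j\,\partial\theta_j. \tag{5}$$

We drop the index $j$ when the layer is clear.

**For odd $D$**, equation (1) integrates to

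$$U(\cos\phi)=G(t)E+C. \tag{6}$$

Here $U(s)=\int_0^s(1-r^2)^{(m-1)/2}dr$ is an odd polynomial of degree $m$. The polynomial $G$ has degree $m-1$ and satisfies $G'+\kappa G=c_\kappa(1-t^2)^{(m-1)/2}$. The constant $C$ depends only on $\kappa$. Thus $K_j=H_j$, and we put $K_j^-=K_{j-1}$.

**For even $D$**, equation (5) says that $\omega(\zeta)\partial\zeta\in H_j$, where $\omega(\zeta)=\sin^m\phi/(i\zeta)$. This has $\lambda\ne0$ and $\Pi\in\mathbb C[\zeta^{\pm2}]\subset\mathbb C(\tau)$. We put $K_j^-=H_j$.

**Lemma B.1.** *Suppose $\zeta_j$ is transcendental over a field $F\supset K_{j-1}$. If $j<N$, then $u_{j+1}\notin F(\tau_j)$. If $P_j\ne I$, then $\rho_j^2\in F(\zeta_j)$ has a double pole at $\zeta_j=\infty$, and $\rho_j\notin F(\zeta_j)$.*

*Proof.* With $Q(\tau)=|P_j^{-1}(e+\tau n)|^2$ we have

$$\rho_j^2=\frac{Q(\tau)}{1+\tau^2},\qquad u_{j+1}^2=\frac{(a_0+a_1\tau)^2}{Q(\tau)}. \tag{7}$$

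The coefficients are real polynomials in $n$. The pair $(a_0,a_1)$ is not identically zero, because $n$ fills an open subset of the unit sphere of $e^\perp$. The quadratic $Q$ has negative discriminant, so it is not a square in $F(\tau)$. This proves the first claim.

If $Q(\pm i)$ vanishes identically, then $P_j^{-1}e$ and $P_j^{-1}n$ are orthogonal and of equal length for all $n$. This forces $P_j=I$. Otherwise $\rho_j^2$, as a function of $\zeta$, has double poles at $0,\infty$ and four simple zeros. ∎

**Lemma B.2.** *Let $D$ be even, and let $K$ be a d-field containing $z=e^{i\theta_j}$ but not $E_j$. Assume either that $j=1$ and $K=K_0$, or that there is a step $F\subset K$ with $u_j\notin F$. Let*

$$r(\theta)=(a+b\cos\theta)\sin^m\theta,\qquad (a,b)\in\mathbb C^2\setminus\{0\}.$$

*Then no $Y\in\overline{K(E_j)}$ satisfies $\partial Y=E_j\,r(\theta_j)\,\partial\theta_j$.*

*Proof.* Suppose that $Y$ exists, and let $V=E\,d/dE$. Then $VY-Y$ is a constant $c$. So $g=(Y+c)/E$ satisfies $Vg=0$, which means $g\in K$. Moreover,

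$$\partial g=A\,\partial\theta,\qquad A=\kappa g\sin\theta+r(\theta).$$

We claim that $K=\overline{F(z)}$ and that

$$g_\theta-\kappa g\sin\theta=r(\theta), \tag{8}$$

where the subscript denotes the $F$-derivation $iz\,d/dz$. In the first case, take $F=\overline{\mathbb C(n_1)}$. Differentiation along meridians is a combination of the $\partial$, which gives (8).

In the second case, let $W$ be the vertical derivation of $F\subset K$. Since $z\notin F$, we have $W\theta:=Wz/(iz)\ne0$. Put $h=Wg-A\,W\theta$. Lemma A.2(a) gives

$$\partial h=WA\,\partial\theta-\partial A\,W\theta=\kappa h\sin\theta\,\partial\theta=-h\,\partial u.$$

So $hE$ is constant. As $E\notin K$, we get $h=0$, which is (8).

Averaging over conjugates gives a solution of (8) in $F(z)$. It has no poles outside $0,\infty$, so it is a Laurent polynomial. Since $r$ is even, we may replace $g$ by its odd part in $\theta$, which is nonzero because $r\neq0$.

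Comparing extreme exponents in (8) shows that $g$ has degree at most $m$ in both $z$ and $z^{-1}$. So it has at most $2m$ nonzero roots. But an odd $g$ vanishes at $z=\pm1$, and (8) forces both zeros to have order at least $m+1$. This is a contradiction. ∎

**Proposition B.3.** *Each $K_{j-1}\subset H_j$ is a step generated by $E_j$. For even $D$, each $H_j\subset K_j$ is a step generated by $\zeta_j$. In both parities, $\zeta_j\notin K_j^-$.*

*Proof.* We use induction on $j$. By (4), $E_1\notin K_0$. Suppose that $j\ge2$ and $E_j\in K_{j-1}$. Lemma A.2(c), applied to the step $K_{j-1}^-\subset K_{j-1}$, gives $u_j\in K_{j-1}^-(\tau_{j-1})$. This contradicts Lemma B.1. So $E_j\notin K_{j-1}$, and for odd $D$ the remaining claim follows from (6).

Let $D$ be even and suppose $\zeta_j\in H_j$. With $V=E\,d/dE$, the element $Y=\omega(\zeta)V\zeta\in H_j$ satisfies

$$\partial Y=V\big(\omega(\zeta)\partial\zeta\big)=c_\kappa E\sin^m\theta\,\partial\theta.$$

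This contradicts Lemma B.2, whose hypothesis holds by induction and Lemma B.1. ∎

For each layer define the forms

$$\alpha_j=\frac{\delta E_j}{E_j}-\delta u_j,\qquad \eta_j=\sin^m\phi_j\,\delta\phi_j-c_{\kappa_j}E_j\sin^m\theta_j\,\delta\theta_j.$$

Here $\delta\phi=\delta\zeta/(i\zeta)$, and similarly for $\theta$. We use $\eta_j$ only for even $D$.

For an extension of d-fields, $\partial$ acts on Kähler differentials by $\partial(g\,\delta h)=\partial g\,\delta h+g\,\delta\partial h$. Using (5) and $\partial u\,\delta\theta=\partial\theta\,\delta u$, one finds

$$\partial\alpha_j=0,\qquad \partial\eta_j=(\partial\Gamma_j)\,\alpha_j. \tag{9}$$

We call a form *horizontal* if every $\partial$ annihilates it. The next proposition shows that the tower is intrinsic.

**Proposition B.4.** *Every d-field between $K_0$ and $K_N$ is one of the $H_j$ or $K_j$.*

*Proof.* List the distinct fields of the tower as $T_0\subset T_1\subset\cdots$. It suffices to show that a d-field $F$ with $T_\mu\subsetneq F\subset T_\nu$ contains $T_{\mu+1}$. We use induction on $\nu$.

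The forms $\alpha_j,\eta_j$ attached to the steps between $T_\mu$ and $T_\nu$ are a basis of $\Omega=\Omega_{T_\nu/T_\mu}$, since they are triangular in the differentials of the generators. The subspace $\Lambda$ spanned by $\delta F$ is nonzero and stable under $\partial$. It is the kernel of $\Omega\to\Omega_{T_\nu/F}$.

*The subspace $\Lambda$ contains a nonzero horizontal form.* In a space with a horizontal basis, every nonzero stable subspace contains one. To see this, take an element of minimal support and normalize one coefficient to 1. Its derivatives have smaller support and so vanish. Now let $\Omega^0$ be the span of the horizontal basis forms. If $\Lambda\cap\Omega^0\neq0$, apply the observation in $\Omega^0$. Otherwise $\Lambda$ embeds in $\Omega/\Omega^0$, which has a horizontal basis by (9).

*The shape of this form.* Write it as $\sum a_j\alpha_j+\sum b_j\eta_j$. By (9), the $b_j$ are constant, and $\partial a_j=-b_j\,\partial\Gamma_j$ whenever $\alpha_j$ belongs to the basis. In that case $\partial a_j\in H_j$, so repeated use of Lemma A.2(b) gives $a_j\in H_j$. Lemma B.2 then forces $b_j=0$. The form is therefore

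$$b\,\eta_l+\sum_j a_j\alpha_j$$

with constant coefficients. The first term occurs only if $D$ is even and $T_\mu=H_l$. In that case $\eta_l=\lambda\,\delta\zeta_l/\zeta_l+\delta\Pi(\zeta_l)$.

*Conclusion.* Suppose that only the form of the lowest step occurs. It is a nonzero multiple of $\delta\xi$, where $\xi$ generates $T_{\mu+1}$. Then $\xi\in F$ and we are done.

Otherwise let $j$ be the largest index with $a_j\ne0$, so that $T_\mu\subset K_{j-1}^-$. Applying (R) over $F$ gives

$$g=b\,\Pi(\zeta_l)-\sum_i a_iu_i\in F\cap K_{j-1}.$$

Since $g+a_ju_j\in K_{j-1}^-(\tau_{j-1})$, Lemma B.1 shows that $g\notin T_\mu$. The induction hypothesis now applies to $F\cap K_{j-1}$, because $K_{j-1}\subsetneq T_\nu$. ∎

## Appendix C: Proofs of Theorem 3.1 and Corollary 4.1

**The depth.** Let $F(p)$ be the smallest d-field containing $K_0$ and $p=p_\beta$. For $N\ge1$, equation (3) gives $p=gE_N\rho_N^{-D}$ with $0\neq g\in K_{N-1}$. We claim that $p\notin K_{N-1}$.

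For even $D$, the element $E_N$ is transcendental over $K_{N-1}(\zeta_N)$, while $\rho_N$ is algebraic over it. For odd $D$, use (6) and Lemma B.1. The rational function $E_N^2\rho_N^{-2D}$ of $\zeta_N$ has degree $2m>0$ at infinity if $P_N=I$, and degree $2m-2D=-4$ otherwise. It is nonconstant in both cases, which proves the claim.

By Proposition B.4, $F(p)$ is $H_N$ or $K_N$. Its transcendence degree over $K_0$ is $N$ for odd $D$, and $2N-1$ or $2N$ for even $D$. It is zero when $N=0$. So $p$ determines $N$.

Assume from now on that $p_\beta=p_{\tilde\beta}$, and mark the objects of the second flow with a tilde. Proposition B.4 gives

$$H_j=\tilde H_j\quad(j\le N),\qquad K_j=\tilde K_j\quad(j<N).$$

If $N=0$, then $\rho_0=\tilde\rho_0$, so $P_0=\tilde P_0$. Let $N\geq1$.

**The first layer up to a factor.** Lemma A.2(d) and (4) give $\tilde u_1=qu_1+c$ with $q\in\mathbb Q\setminus\{0\}$. By Lemma A.1,

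$$\tilde P_0=P_0,\qquad \tilde k_1=qk_1.$$

We use the same axis $e$ for both first zooms, with signed concentrations $\kappa$ and $\tilde\kappa=q\kappa$. It remains to prove that $q=1$.

**Case $N=1$.** The zoom fixes $\pm e$, and the functions $|P^{-1}\cdot|$ are even. At $x_\pm=\pm L_{P_0}e$, equation (3) therefore gives $p(x_+)/p(x_-)=e^{2\kappa}$. Hence $\tilde\kappa=\kappa$.

**Case $N\ge2$, $D$ even.** In $\Omega_{K_1/K_0}$ we have $\tilde\alpha_1=q\alpha_1$ and $\tilde\eta_1=a\alpha_1+b\eta_1$ for some $a,b\in K_1$. By (9), $b$ is constant and

$$\partial a=q\,\partial\tilde\Gamma_1-b\,\partial\Gamma_1\in H_1.$$

So $a\in H_1$ by Lemma A.2(b). The derivation $V=E_1\,d/dE_1$ multiplies $\partial\Gamma_1$ by $1$ and $\partial\tilde\Gamma_1$ by $q$. Thus

$$\partial(Va-a)=q(q-1)\,\partial\tilde\Gamma_1.$$

Lemma B.2, applied to the second flow, gives $q=1$.

**Case $N\ge2$, $D$ odd.** Apply Lemma A.2(d) to $K_1\subset K_2$, and then Lemma A.2(c) to $K_0\subset K_1$. This yields nonzero integers $r,s$ with

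$$g=s\tilde u_2-ru_2\in K_0.$$

We first show that $g$ is constant. Take a place of $K_1$ over $K_0$ at which $E_1=\infty$ if $P_1\ne I$, and $E_1=0$ if $P_1=I$. At this place $\tilde E_1$ is $0$ or $\infty$. By (6), both $\tau_1$ and $\tilde\tau_1$ take values in $\mathbb C\cup\{\infty\}$. By (7), both $u_2$ and $\tilde u_2$ then take values in $\overline{\mathbb C(n_1)}\cup\{\infty\}$.

The value of $u_2$ is finite. If $P_1\neq I$, this is because $\tau_1=\pm i$ and $Q(\pm i)\ne0$. If $P_1=I$, it is because $u_2$ is linear in $\cos\phi_1$ and $\sin\phi_1$, which are finite.

The place fixes $g$, so the value of $\tilde u_2$ is finite too, and $g\in\overline{\mathbb C(n_1)}$. Viewed as an analytic function of $y=y_1$ on the whole sphere, $g$ is therefore constant along meridians. All meridians meet at $e$, so $g$ is constant.

Now write $u_2(y)=v(Z_{k_1}^{-1}y)$, with $v$ odd. Choose a meridian on which $u_2$ is nonconstant, and let $\nu\ge1$ be the vanishing order of $u_2-u_2(e)$ at $e$ along it. The differentials of the zoom at the two poles give

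$$\lim_{y\to e}\frac{u_2(y)-u_2(e)}{u_2(-y)-u_2(-e)}=-e^{2\kappa\nu/(D-1)}$$

along this meridian. Neither $\nu$ nor the limit changes when $u_2$ is replaced by $\tilde u_2=(ru_2+g)/s$. Hence $\tilde\kappa=\kappa$.

**Induction.** Both flows have the same outer factor $L_{P_0}\circ Z_{k_1}$. Removing it leaves two normal forms of depth $N-1$ with equal densities. Theorem 3.1 follows by induction. ∎

**Proof of Corollary 4.1.** Let $p_\beta=e^g$, with $g$ a polynomial of degree at most two. If $N=0$, then $g$ is constant by (4). Otherwise $F(p)=\overline{K_0(e^g)}$ has transcendence degree one over $K_0$, so it equals $H_1$. Lemma A.2(d) and (4) give $g=qu_1+c$. Thus $g-c$ is odd on the sphere, and hence linear. Conversely, $Z_k$ generates the vMF density. ∎

## Appendix D: Proof of Theorem 3.2

Let a dot denote the derivative along a curve $\epsilon\mapsto\beta_\epsilon$ at $\epsilon=0$, with $x$ held fixed. We must show that $\dot p=0$ implies $\dot\beta=0$.

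### D.1 Fields containing the variations

For odd $D$, put $\hat K_j=K_j$ and $\hat K_j^-=K_j^-$. Differentiating (6) gives

$$-\sin^m\phi\;\dot\phi=\big(U(\cos\phi)-C\big)w+\dot C,\qquad w=\dot u+\dot G/G, \tag{10}$$

where $\dot G$ includes the variation of both $\kappa$ and $t$.

For even $D$, let $J_j$ be the $\kappa$-derivative of the right side of (1) in layer $j$. Then

$$\partial J=E\,(c_\kappa'+c_\kappa\cos\theta)\sin^m\theta\,\partial\theta$$

and

$$\sin^m\phi\;\dot\phi=w,\qquad w=\dot\kappa J+c_\kappa E\sin^m\theta\;\dot\theta. \tag{11}$$

Obtain $\hat K_j$ and $\hat K_j^-$ by adjoining $J_1,\dots,J_j$ to $K_j$ and $K_j^-$ and taking algebraic closures.

If $\xi$ generates a step over $F$ and $\partial J\in F$, then $\xi$ remains transcendental over $F(J)$. Otherwise $J$ would lie in $\overline{F(\xi)}\setminus F$, contrary to Lemma A.2(b). Hence, in both parities, $E_j\notin\hat K_{j-1}$ and $\zeta_j\notin\hat K_j^-$. For even $D$, Lemma B.2 applies with $K=\hat K_{j-1}$.

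By induction on $j$, we have

$$\dot y_j,\ \dot u_j,\ \dot\theta_j,\ \dot n_j\in\hat K_{j-1},\qquad w\in\hat K_j^-,\qquad \dot x_j,\ \dot\rho_j\in\hat K_j.$$

### D.2 Descending one layer

**Lemma D.1.** *Let $1\le j\le N$. Suppose that either*

*(i) $j<N$ and $\dot u_{j+1}\in\hat K_j^-$, or*

*(ii) $P_j\ne I$ and $\dot\rho_j/\rho_j\in\hat K_j^-$.*

*Then $\dot u_j=0$.*

*Proof.* Let $f_\epsilon$ be the function $v_{P_j,k_{j+1}}$ in case (i), and $\log|P_j^{-1}\cdot|$ in case (ii), with parameters taken at $\epsilon$. Define

$$f(\phi)=f_0(\cos\phi\,e+\sin\phi\,n),\qquad a(\phi)=\frac{d}{d\epsilon}\Big|_0f_\epsilon(\cos\phi\,e_\epsilon+\sin\phi\,n_\epsilon).$$

The hypothesis says that, at $\phi=\phi_j$,

$$a(\phi)+f'(\phi)\,\dot\phi=\mu \tag{12}$$

for some germ $\mu\in\hat K_j^-$, where $\dot\phi$ is given by (10) or (11).

This identity is rational in $\zeta_j$ and $\rho_j$, with coefficients in $\hat K_j^-$. The element $\zeta_j$ is transcendental over that field. By Lemma B.1, $\rho_j$ either equals 1 or is quadratic over $\hat K_j^-(\zeta_j)$. So at a generic point $x$, identity (12) holds with $\phi$ a *free real variable*, wherever $\sin\phi\ne0$.

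We record the properties of $a$ and $f$ that we need.

- Both are analytic in real $\phi$. Under $\phi\mapsto\phi+\pi$ they change sign in case (i) and are invariant in case (ii).
- The function $f$ depends on $x$ only through $n$, and $a(0)$ does not depend on $x$.
- For generic $x$, the zeros of $f'$ are simple. In case (i), $f$ is a nonzero multiple of a cosine composed with a circle diffeomorphism. In case (ii), $e^{2f}$ is a constant plus a nonzero second harmonic.

We now determine $w$.

*If $m\ge2$,* then $\dot\phi=(\mu-a)/f'$ has at most simple poles. So $\sin^m\phi\,\dot\phi$ vanishes at $\phi=0$ and $\phi=\pi$. By (10) or (11), $w=0$.

*If $m=1$,* then $C=-\coth\kappa\ne0$ and

$$\dot\phi=-w\cot\phi+\frac{Cw-\dot C}{\sin\phi}.$$

Take the part of (12) that changes sign under $\phi\mapsto\phi+\pi$. In case (ii) it gives $w=\dot C/C$. In case (i) it gives $a=wf'\cot\phi$. Letting $\phi\to0$, we find $w=0$ if $f'(0)\ne0$, and $w=a(0)/f''(0)$ otherwise. So $w$ depends only on $n$.

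*If $m=0$,* then $a$ and $f$ do not depend on $x$, and $\dot\phi=w$. Since $f'$ is nonconstant, (12) determines $w$ as a constant.

For even $D$, we have shown that $w$ is constant. By (11), $\dot\kappa J\in\hat K_{j-1}(E_j)$, so Lemma B.2 gives $\dot\kappa=0$. Then $E\sin^m\theta\,\dot\theta$ is constant. Since $E\notin\hat K_{j-1}$, this gives $\dot\theta=0$. Hence $\dot u_j=0$.

For odd $D$, we have shown that $w$ is constant along meridians. Its definition gives

$$wG-\dot\kappa\,(tG+\partial_\kappa G)=c_\kappa(1-t^2)^{(m-1)/2}\,\dot t.$$

Fix a generic meridian and continue this identity analytically to $-1<t<1$. We have $\dot t=\langle\dot e,y\rangle+\langle e,\dot y\rangle=O(\sqrt{1-t^2})$, because $\dot e\perp e$ and $\dot y\perp y$. The left side is a polynomial of degree at most $m$. It vanishes to order at least $m/2$, hence at least $(m+1)/2$, at both $t=\pm1$. So it is zero. Its coefficient of $t^m$ gives $\dot\kappa=0$, and then $\dot t=0$. Hence $\dot u_j=0$. ∎

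### D.3 Starting the descent

By (3), the condition $\dot p=0$ implies

$$\sum_{j=1}^N\dot u_j-D\sum_{j=0}^N\dot\rho_j/\rho_j\in\mathbb C. \tag{13}$$

For $N=0$, this gives $\dot P_0=0$, as in Lemma A.1. For $N\ge1$, we show that $\dot u_j=0$ for at least one $j$.

We need an observation about a layer $j\geq1$ with $P_j=I$. Let $B$ be the variation of $P_j^{-2}$, which is symmetric and traceless. Then $\dot\rho_j/\rho_j=\frac12\langle x_j,Bx_j\rangle$. This is a real trigonometric polynomial in $\phi_j$ with coefficients in $K_{j-1}$. If it has no pole at $\zeta_j=\infty$, it is independent of $\phi_j$ and equals its value at $e_j$. In that case $B$ is scalar, so $B=0$ and $\dot\rho_j=0$.

Equation (13) gives $\dot\rho_N/\rho_N\in\hat K_{N-1}$. If $P_N\ne I$, Lemma D.1(ii) yields $\dot u_N=0$.

Suppose then that $P_N=I$. The observation gives $\dot\rho_N=0$. If $N=1$, the odd part of (13) in $x$ is $\dot u_1=0$. If $N\ge2$, put $j=N-1$, and write

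$$u_N=\ell/\rho_j,\qquad \ell=\langle k_N,P_j^{-1}x_j\rangle,\qquad h=\dot\rho_j/\rho_j.$$

The elements $\ell,\dot\ell,h$ lie in $\hat K_j^-(\zeta_j)$, and (13) gives

$$\frac{\dot\ell-\ell h}{\rho_j}-Dh\in\hat K_j^-.$$

- If $P_j\ne I$, then $\rho_j\notin\hat K_j^-(\zeta_j)$. The first term, which is $\dot u_N$, must vanish.
- If $P_j=I$, then $\dot\ell-(\ell+D)h\in\hat K_j^-$. At $\zeta_j=\infty$, the function $\ell$ has a simple pole. The function $\dot\ell$ has at most a simple pole, since $\dot\phi$ is finite there by (10) and (11). So $h$ has no pole there, and the observation gives $h=0$. Hence $\dot u_N\in\hat K_j^-$, and Lemma D.1(i) gives $\dot u_{N-1}=0$.

In every case some $\dot u_j$ vanishes. Repeated use of Lemma D.1(i) gives $\dot u_1=0$, first near $x^*$ and then everywhere by analyticity. Lemma A.1 now gives $\dot P_0=0$ and $\dot k_1=0$. The density of the remaining flow of depth $N-1$ therefore has zero variation, and induction gives $\dot\beta=0$. ∎

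## Appendix E: Proof of Proposition 3.4

Let $\mathfrak g$ be the set of smooth vector fields whose flows, for all real times, lie in the $C^\infty$ closure of the ZLP flows. By the Trotter and commutator product formulas, $\mathfrak g$ is a closed Lie algebra.

Put $\ell_a(x)=\langle a,x\rangle$ and $Y_b=b-\ell_b(x)\,x$. The field $\ell_aY_b$ generates $L_{\exp(t\,ba^\top)}$, so it belongs to $\mathfrak g$. Differentiating (1) at $\kappa=0$ gives $\partial_\kappa Z_{\kappa e}|_0=Y_e/(D-1)$. Hence the iterates $(Z_{te/M})^M$ converge to the time-$t$ flow of this field as $M\to\infty$. So $Y_b\in\mathfrak g$ for all $b$.

Suppose that $fY_b\in\mathfrak g$ for all $b$ and all polynomials $f$ of degree at most $r$, where $r\ge1$. For $f$ homogeneous of degree $r$,

$$[Y_b,fY_b]=(\langle b,\nabla f\rangle-r\ell_bf)\,Y_b,$$

where $\nabla$ is the Euclidean gradient. Thus $f\ell_bY_b\in\mathfrak g$.

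Let $g$ be homogeneous of degree $r-1$. Modulo $\mathfrak g$, the trilinear expression $g\,\ell_c\ell_aY_b$ is antisymmetric in $(a,b)$ by polarization. It is also symmetric in $(c,a)$. A trilinear map with both properties vanishes, so the assertion holds in degree $r+1$.

The fields $fY_b$ with polynomial $f$ span a dense subspace of the smooth vector fields. So $\mathfrak g$ contains every smooth field. Each diffeomorphism isotopic to the identity is the flow of a time-dependent field, and hence a limit of products of autonomous flows. This proves the first claim. By Moser's theorem [4], every smooth positive probability density is the image of the uniform one under such a diffeomorphism. This proves the second claim. ∎

## References

[1] A. Agrachev, A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. arXiv:2008.12702.

[2] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93 (1971), 252–268.

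[3] S. Buchholz, M. Besserve, B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. arXiv:2208.06406.

[4] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120 (1965), 286–294.

[5] I. Dahlgren, G. L. Marchetti, K. Kohn. Polynomial residual networks are generically identifiable. arXiv:2610.33738.

[6] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10 (1994), 507–555.

[7] K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks* 9 (1996), 871–879.

[8] T. Glüsenkamp. Fisher-Bingham-like normalizing flows on the sphere. arXiv:2510.04762.

[9] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12 (1999), 429–439.

[10] B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.

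[11] I. Manring, K. Huang. Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.

[12] D. Panazzolo. PSL(2,C), the exponential and some new free groups. arXiv:1509.00783.

[13] M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.* 65 (1976), 485–492.

[14] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.

[15] V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. arXiv:2006.11727.

[16] Q. Xi, B. Bloem-Reddy. Indeterminacy in generative models: characterization and strong identifiability. *AISTATS*, 2023.
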